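\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\coopse}{\texttt{Coop-SE}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathfrak{R}_T}

\title{A Short Proof of Diameter-Free Individual Regret\\
in Cooperative Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ agents that play the same stochastic bandit, with $A$ actions and
horizon $T$, and exchange messages along the edges of a connected graph. Barnea,
Lancewicki and Mansour proved that Cooperative Successive Elimination (\coopse)
gives every agent regret $O(\calR/m+A^2+A\sqrt{\log T})$ on every graph, where
$\calR=\sum_{\Delta_a>0}\log(T)/\Delta_a$. We give a short, self-contained proof
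of this theorem, for the same algorithm and with smaller constants. Their
stage-by-stage synchronization analysis is replaced by one inequality: an agent
at distance $k$ is never more than $k$ rounds behind in her round-robin.

The same inequality also improves the additive term. It becomes
$O(A+\sqrt{A\log T})$ if the round-robin keeps its place after an elimination.
With random action choices it becomes $O(\sqrt{A\log T})$, which is within a
factor $\sqrt{\log T}$ of the known lower bound.
\end{abstract}

\section{Introduction}

In a cooperative Multi-Armed Bandit (MAB) problem, agents sit at the vertices of a
graph, face the same reward distributions, and share what they observe. A message
crosses one edge per round. A lone agent can achieve regret $O(\calR)$, so one
hopes that each of $m$ cooperating agents pays only about $\calR/m$. Barnea,
Lancewicki and Mansour~\cite{BLM} showed that this is possible up to an additive
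term that depends on neither the graph nor the gaps. The purpose of this paper is
to give a simpler proof of their theorem.

\subsection{Graph diameter and the choice of a radius}

Here is the idea, with constants omitted. Elimination discards an action with gap
$\Delta$ after $\log(T)/\Delta^2$ samples. If $m$ agents share this work on a graph
of diameter $D$, each should play the action at most $\log(T)/(m\Delta^2)+D$ times.
The second term is the price of delay, and it can be as large as $m$.

However, for every $k\le m$, each agent has at least $k$ agents within distance
$k$. We show that the same estimate applies to this neighborhood. Up to rounding,
the number of plays is therefore at most
\[
  \frac{\log T}{k\Delta^2}+k \qquad\text{for all } k\le m \text{ simultaneously.}
\]
Multiplying by $\Delta$ and taking the best $k$ gives regret
$\log(T)/(m\Delta)+\sqrt{\log T}$ for this action. The radius $k$ appears only in
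the analysis, so each action can have its own.

\subsection{Key contributions}

\begin{itemize}
\item We reprove the main theorem of~\cite{BLM} at full strength
(Theorem~\ref{thm:main}). The complete proof is Section~\ref{sec:analysis}, and
the only result it quotes is Hoeffding's inequality.
\item As by-products, we obtain smaller additive terms for cyclic round-robin
(Theorem~\ref{thm:cyclic}) and for random choices (Theorem~\ref{thm:random}); see
Table~\ref{tab:comparison}. Up to a logarithmic factor, the latter determines how
the additive term depends on $A$, a question left open in~\cite{BLM}. These
results are proved in the appendix and are not used for Theorem~\ref{thm:main}.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The term added to $\calR/m$ in the individual regret of \coopse, up to
constants. The additive term in the lower bound of~\cite{BLM} is $\sqrt A$.}
\label{tab:comparison}
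\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Action choice & Barnea et al.~\cite{BLM} & This paper\\
\hline\hline
Any round-robin & $A^2+A\sqrt{\log T}$ & $A^2+A\sqrt{\log T}$\\
\hline
Cyclic round-robin & $A\min\{A+\sqrt{\log T},\,D\}$ & $A+\min\{\sqrt{A\log T},\,D\log A\}$\\
\hline
Uniformly random & $A\log T$ & $\sqrt{A\log T}$\\
\hline
\end{tabular}
\end{table}

\subsection{Relation to the prior analysis}

The proof in~\cite{BLM} is the only earlier proof of the theorem that we know. It
cuts time into stages at the eliminations of a fixed agent. For each stage it
finds a subinterval and a neighborhood on which all agents have the same active
set, and it counts the samples produced there. The radius of the neighborhood
depends on the length of the stage. The stages are then sorted into three classes
by length, and their contributions are combined with two applications of
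Cauchy--Schwarz.

We keep two observations from that proof: eliminations travel between two agents
in both directions, and a ball of radius $k$ contains at least $\min\{k,m\}$
agents. The quantity that we call a clock also appears there, as an estimate of
the fixed agent's own plays. What is new is the comparison of the clocks of
\emph{different} agents, over the whole history and with a shift in time
(Lemma~\ref{lem:clock}). This needs only inclusions between active sets, and never
their equality. As a result, one radius serves for the entire life of an action.
The synchronization intervals, the classes of stages and both uses of
Cauchy--Schwarz are no longer needed.

\subsection{Related work}

\noindent{\bf Cooperative stochastic bandits} on graphs were studied under average
regret in~\cite{LSL,MKR}. Wang et al.~\cite{Wang} obtained individual regret
$O(\calR/m+AD)$. Successive Elimination is due to Even-Dar, Mannor and
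Mansour~\cite{EMM}, and other cooperative versions of it appear
in~\cite{Yang22,Yang23,Zhang}. Our Lemma~\ref{lem:good} is the standard
confidence-interval argument for this algorithm.

\smallskip
\noindent{\bf Delay and cooperation.} The trade-off between the radius of a
neighborhood and the feedback it supplies appears in the nonstochastic work of
Cesa-Bianchi et al.~\cite{CGMM}, where the radius is a parameter of the algorithm.
Lancewicki et al.~\cite{LSKM} analyze single-agent Successive Elimination with
delays. They optimize over a delay quantile in the analysis only, much as we
optimize over a radius. They also use the fact that the cost of a delay is shared
among the active actions. This fact underlies the warm-up bound of~\cite{BLM}, and
we borrow it in the appendix.

\section{Model and problem formulation}

We use the model of~\cite{BLM}.

\smallskip
\noindent{\bf Stochastic MAB:}
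Action $a\in[A]$ has a reward distribution $\mathcal D_a$ on $[0,1]$ with mean
$\mu_a$. Fix an action $a^\star$ with the largest mean, and put
$\Delta_a=\mu_{a^\star}-\mu_a\in[0,1]$.

\smallskip
\noindent{\bf Multi-agent MAB:}
The $m$ agents are the vertices of a connected undirected graph with distance $d$
and diameter $D$. In round $t\in[T]$, each agent $u$ plays an action $a^u_t$, gets
a fresh independent reward $r^u_t\sim\mathcal D_{a^u_t}$, and then exchanges
messages with her neighbors. Let $N^v_{\le k}=\{u: d(u,v)\le k\}$. For an integer
$k\ge1$, this ball is either the whole graph or contains a path of length $k$, so
\begin{equation}\label{eq:ball}
  |N^v_{\le k}|\ge\min\{k,m\},
  \qquad\text{and hence}\qquad
  \frac1{|N^v_{\le k}|}\le\frac1m+\frac1k .
\end{equation}

\noindent{\bf Regret definition:}
Let $b^u_t(a)$ be the number of times $u$ plays $a$ in rounds $1,\dots,t$. The
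individual regret of agent $v$ is
\[
  \regret^v=\E\Big[\sum_{t=1}^T(\mu_{a^\star}-r^v_t)\Big]
           =\E\Big[\sum_a\Delta_a\,b^v_T(a)\Big].
\]
We write $\iota=\log(3mTA)$, with the natural logarithm, so $\iota>1$. The explicit
bounds below hold for all $m,A,T$. In $O(\cdot)$ statements we follow~\cite{BLM}
and take $m,A\le\mathrm{poly}(T)$, so that $\iota=O(\log T)$.

\section{The \coopse{} algorithm and individual regret guarantees}

Algorithm~\ref{alg:coop} restates \coopse{} from~\cite{BLM}. Let $n^u_t(a)$ count
the distinct samples of $a$ that $u$ has seen before round $t$, and let
$\hat\mu^u_t(a)$ be their average (zero if there are none). The confidence bounds
$UCB^u_t(a)$ and $LCB^u_t(a)$ are
\[
  \hat\mu^u_t(a)\pm\lambda^u_t(a),
  \qquad\text{where}\qquad
  \lambda^u_t(a)=\sqrt{\frac{2\iota}{\max\{n^u_t(a),1\}}}.
\]

\begin{algorithm}[ht]
\caption{\coopse~\cite{BLM}, as run by agent $u$}
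\label{alg:coop}
\begin{algorithmic}[1]
\STATE Start with all actions active.
\FOR{$t=1,\dots,T$}
  \STATE Deactivate every action whose elimination has been reported to $u$.
  \STATE Eliminate every active $a$ with $UCB^u_t(a)<LCB^u_t(a')$ for some active $a'$.
  \STATE Let $\calA^u_t$ be the set of actions still active. Play one of them, in round-robin.
  \STATE Send all neighbors the new reward, the new eliminations, and every
         received item not yet forwarded. Receive their messages.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \emph{round-robin} we mean only that an agent cycles through her active set for
as long as that set is unchanged. Agents may use different orders, and may restart
or reorder after an elimination. An agent whose active set is empty plays
arbitrarily; this does not happen on the good event defined below.

\begin{theorem}[{\cite[Theorem 2]{BLM}}]\label{thm:main}
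If all agents run \coopse, then every agent $v$ has
\[
  \regret^v\le\sum_{\Delta_a>0}\frac{32\iota}{m\Delta_a}+2A^2+16A\sqrt\iota
  =O\bigg(\sum_{\Delta_a>0}\frac{\log T}{m\Delta_a}+A^2+A\sqrt{\log T}\bigg).
\]
\end{theorem}

Call the round-robin \emph{cyclic} if each agent fixes a cyclic order of $[A]$ and
always plays the first active action after the one she played last.

\begin{theorem}\label{thm:cyclic}
If all agents run \coopse{} with cyclic round-robin, then every agent $v$ has
\[
  \regret^v\le\sum_{\Delta_a>0}\frac{32\iota}{m\Delta_a}+6A
  +\min\big\{32\sqrt{A\iota},\;2D(1+\log A)\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:random}
If all agents run \coopse, but each draws $a^u_t$ uniformly from $\calA^u_t$ using
fresh independent randomness, then every agent $v$ has
\[
  \regret^v\le\sum_{\Delta_a>0}\frac{68\iota}{m\Delta_a}+52\sqrt{A\iota}+2
  \qquad\text{and}\qquad
  \regret^v\le 69\sqrt{\frac{AT\iota}{m}}+52\sqrt{A\iota}+2 .
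\]
\end{theorem}

The last bound is within a factor $O(\sqrt{\log T})$ of the worst-case lower bound
$\Omega(\sqrt{AT/m}+\sqrt A)$ of~\cite[Theorem 3]{BLM}.

\section{Individual regret analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main} in full. For $t\le0$ we set
$\calA^u_t=[A]$, and sums over rounds $1,\dots,t$ are zero. Active sets only shrink,
and rewards and eliminations advance one edge per round. Hence, for all agents
$u,w$,
\begin{gather}
  w\text{ has seen } r^u_s \text{ before round } t
  \iff s+\max\{d(u,w),1\}\le t, \label{eq:rewards}\\
  \calA^w_{s+k}\subseteq\calA^u_s \quad\text{whenever } k\ge d(u,w).
  \label{eq:elims}
\end{gather}

\paragraph{The good event.}
Let $G$ be the event that $|\hat\mu^u_t(a)-\mu_a|\le\lambda^u_t(a)$ for all $u,t,a$.

\begin{lemma}\label{lem:good}
$\Pr(G)\ge1-1/T$. On $G$, no agent eliminates $a^\star$, and every
$a\in\calA^v_t$ with $\Delta_a>0$ satisfies
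\[
  \min\{n^v_t(a),n^v_t(a^\star)\}\le 32\iota/\Delta_a^2 .
\]
\end{lemma}

\begin{proof}
Fix $u,t,a$. By~\eqref{eq:rewards}, the (agent, round) pairs whose rewards $u$ has
seen before round $t$ form a deterministic set. List them by round, with ties in a
fixed order. Each action is chosen before its reward is drawn. So, without changing
the law of the process, the listed pairs that play $a$ may read their rewards
consecutively from one i.i.d.\ $\mathcal D_a$ sequence. By Hoeffding's
inequality~\cite{Hoeffding}, the average of its first $n$ terms is farther than
$\varepsilon=\sqrt{2\iota/n}$ from $\mu_a$ with probability at most
$2e^{-2n\varepsilon^2}=2e^{-4\iota}$. With no samples the required inequality is
automatic, since then $\lambda^u_t(a)>1$. A union bound over $u,t,a$ and $n\le mT$
gives $\Pr(\neg G)\le2m^2T^2Ae^{-4\iota}\le1/T$.

On $G$ we always have $UCB(a^\star)\ge\mu_{a^\star}\ge\mu_{a'}\ge LCB(a')$, so
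$a^\star$ is never eliminated. If $a\in\calA^v_t$, it follows that
$UCB^v_t(a)\ge LCB^v_t(a^\star)$. Thus
$\Delta_a\le2\lambda^v_t(a)+2\lambda^v_t(a^\star)$, and one of these two radii is
at least $\Delta_a/4$. This is the claim.
\end{proof}

\paragraph{Comparing clocks.}
From now on assume $G$, so that all active sets are nonempty. Define the
\emph{clock} of agent $u$ by
\[
  c^u_t=\sum_{s=1}^t\frac1{|\calA^u_s|}.
\]
Up to rounding, it counts her plays of any action that is still active:
\begin{equation}\label{eq:round}
  |b^u_t(x)-c^u_t|\le A\qquad\text{for all } x\in\calA^u_t .
\end{equation}
Indeed, rounds $1,\dots,t$ form at most $A$ intervals on which her active set is
constant. In an interval of length $\tau$ with $j$ active actions, the clock gains
$\tau/j$ and $x$ is played $\lfloor\tau/j\rfloor$ or $\lceil\tau/j\rceil$ times.

The key point is that whatever $v$ has discarded, an agent at distance $k$ has also
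discarded $k$ rounds later, and discarding actions only speeds up a clock.

\begin{lemma}\label{lem:clock}
If $u\in N^v_{\le k}$, then $\calA^v_t\subseteq\calA^u_{t-k}$ and
$c^u_{t-k}\ge c^v_t-2k/|\calA^v_t|$.
\end{lemma}

\begin{proof}
The inclusion is~\eqref{eq:elims}. In the other direction, \eqref{eq:elims} gives
$\calA^u_{s+k}\subseteq\calA^v_s$, so
\[
  c^u_{t-k}\ \ge\ \sum_{s=1}^{t-2k}\frac1{|\calA^u_{s+k}|}
  \ \ge\ \sum_{s=1}^{t-2k}\frac1{|\calA^v_s|}
  \ \ge\ c^v_t-\frac{2k}{|\calA^v_t|}.
\]
The last sum omits at most $2k$ terms of $c^v_t$, each at most $1/|\calA^v_t|$.
\end{proof}

\paragraph{Combining the results.}
It remains to count samples in one ball and choose its radius.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $a$ with $\Delta_a>0$, let $t\le T$ be the last round with $a\in\calA^v_t$, and
let $k\ge1$ be an integer. For $x\in\{a,a^\star\}$ and $u\in N^v_{\le k}$,
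Lemma~\ref{lem:clock} and~\eqref{eq:round} give
\[
  b^u_{t-k}(x)\ \ge\ c^u_{t-k}-A\ \ge\ c^v_t-2k-A\ \ge\ b^v_T(a)-2k-2A .
\]
By~\eqref{eq:rewards}, $v$ has seen all these plays before round $t$. Summing over
$u$ and applying Lemma~\ref{lem:good},
\begin{equation}\label{eq:key}
  |N^v_{\le k}|\,\big(b^v_T(a)-2k-2A\big)
  \ \le\ \min\{n^v_t(a),n^v_t(a^\star)\}\ \le\ \frac{32\iota}{\Delta_a^2}.
\end{equation}
Now use~\eqref{eq:ball} and take $k=\lceil4\sqrt\iota/\Delta_a\rceil$:
\[
  \Delta_a b^v_T(a)
  \ \le\ \frac{32\iota}{m\Delta_a}+\frac{32\iota}{k\Delta_a}+2k\Delta_a+2A
  \ \le\ \frac{32\iota}{m\Delta_a}+16\sqrt\iota+2A+2 .
\]
Sum this over the at most $A-1$ suboptimal actions. The failure of $G$ adds at most
$T\cdot(1/T)=1$ to the regret, and $(A-1)(2A+2)+1\le2A^2$.
\end{proof}

\section{Future work}

A factor $\sqrt{\log T}$ still separates Theorem~\ref{thm:random} from the lower
bound. Also, we have treated only unrestricted communication. It would be
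interesting to know whether the additive term $\sqrt{A\log T}$ can be achieved with
the short messages, or the few communication rounds, considered in~\cite{BLM}.

\appendix

\section{Proofs of the sharper additive terms}

The proof of Theorem~\ref{thm:main} discarded the factor $1/|\calA^v_t|$ in
Lemma~\ref{lem:clock}. Here we keep it. Fix $v$ and assume $G$. Let $t_a\le T$ be
the last round in which $a$ is active for $v$, and let $\sigma_a=|\calA^v_{t_a}|$.
If the actions are listed by nonincreasing $t_a$, the $i$-th has $\sigma_a\ge i$.
Therefore
\begin{equation}\label{eq:sums}
  \sum_a\frac1{\sqrt{\sigma_a}}\le2\sqrt A,\qquad
  \sum_a\frac1{\sigma_a}\le1+\log A,\qquad
  \sum_a\log\frac A{\sigma_a}\le\log\frac{A^A}{A!}\le A .
\end{equation}
Lemma~\ref{lem:clock} holds for all $k$ at once on $G$, so $k$ may depend on
$\sigma_a$.

\subsection{Cyclic round-robin}

\begin{lemma}\label{lem:cyclic}
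Under cyclic round-robin, $|b^u_t(x)-c^u_t|\le1+\log(A/|\calA^u_t|)$ for all
$x\in\calA^u_t$.
\end{lemma}

\begin{proof}
An action that is still active has never been skipped. So the play counts of $u$'s
active actions always differ by at most one, and each is within one of their
average. A play raises this average by exactly the increment of the clock.

Perform the eliminations one at a time. Removing a count $y$ from $j$ counts changes
the average from $\beta$ to $\beta'$, where $|\beta-\beta'|=|y-\beta'|/j\le1/j$.
Hence the average and the clock differ by at most
$\sum_{j=|\calA^u_t|+1}^A1/j\le\log(A/|\calA^u_t|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Repeat the derivation of~\eqref{eq:key}, with Lemma~\ref{lem:cyclic} in place
of~\eqref{eq:round}. Since $\calA^v_{t_a}\subseteq\calA^u_{t_a-k}$, both rounding
errors are at most $1+\log(A/\sigma_a)$. So for every suboptimal $a$ and every
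integer $k\ge1$,
\[
  \Delta_ab^v_T(a)\le\frac{32\iota}{|N^v_{\le k}|\,\Delta_a}
  +\frac{2k\Delta_a}{\sigma_a}+2+2\log\frac A{\sigma_a}.
\]
For $k=\lceil4\sqrt{\sigma_a\iota}/\Delta_a\rceil$, by~\eqref{eq:ball} the first two
terms total at most $32\iota/(m\Delta_a)+16\sqrt{\iota/\sigma_a}+2$. For $k=D+1$
they total at most $32\iota/(m\Delta_a)+2D/\sigma_a+2$. Sum either bound over the
suboptimal actions using~\eqref{eq:sums}, and add $1$ for the failure of $G$. The
terms that involve neither $\iota$ nor $D$ total at most $4(A-1)+2A+1\le6A$.
\end{proof}

\subsection{Random choices}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Lemmas~\ref{lem:good} and~\ref{lem:clock} do not use the round-robin rule, so they
still apply. Let $p^u_s(x)$ be the probability that $a^u_s=x$, given all earlier
rounds. It equals $1/|\calA^u_s|$ when $x\in\calA^u_s$. Let $P_t(x)$ be the sum of
$p^u_s(x)$ over the deterministic set of pairs $(u,s)$ whose rewards $v$ has seen
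before round $t$.

We compare $P_t(x)$ with $n^v_t(x)$ by a standard exponential-moment argument
(cf.~\cite[Lemma F.4]{DLB}, which is used for the same purpose in~\cite{BLM}). A
Bernoulli variable $X$ with mean $p$ satisfies
$\E e^{p/2-X}=e^{p/2}\big(1-(1-e^{-1})p\big)\le1$. Applying this conditionally to
the pairs in chronological order gives $\E e^{P_t(x)/2-n^v_t(x)}\le1$. By Markov's
inequality and a union bound,
\begin{equation}\label{eq:counts}
  P_t(x)\le2n^v_t(x)+4\iota\qquad\text{for all } t,x,
\end{equation}
except with probability at most $TAe^{-2\iota}\le1/T$.

Assume $G$ and~\eqref{eq:counts}, and fix $a$ with $\Delta_a>0$. For
$x\in\{a,a^\star\}$ and $k\ge1$, the inclusion in Lemma~\ref{lem:clock}
and~\eqref{eq:rewards} give $P_{t_a}(x)\ge\sum_{u\in N^v_{\le k}}c^u_{t_a-k}$.
Hence, by Lemmas~\ref{lem:clock} and~\ref{lem:good},
\[
  |N^v_{\le k}|\Big(c^v_{t_a}-\frac{2k}{\sigma_a}\Big)
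  \le\min\{P_{t_a}(a),P_{t_a}(a^\star)\}
  \le\frac{64\iota}{\Delta_a^2}+4\iota\le\frac{68\iota}{\Delta_a^2}.
\]
Take $k=\lceil6\sqrt{\sigma_a\iota}/\Delta_a\rceil\le7\sqrt{\sigma_a\iota}/\Delta_a$
and use~\eqref{eq:ball} to get
\begin{equation}\label{eq:random}
  \Delta_ac^v_{t_a}\le\frac{68\iota}{m\Delta_a}+26\sqrt{\frac\iota{\sigma_a}} .
\end{equation}

The regret is the expectation of $\sum_t\sum_a\Delta_ap^v_t(a)$. This sum is always
at most $T$, and on $G$ it equals $\sum_a\Delta_ac^v_{t_a}$. The two failure events
therefore contribute at most $2$, and~\eqref{eq:random} with~\eqref{eq:sums} gives
the first bound.

For the second bound, put $\varepsilon=\sqrt{A\iota/(mT)}$. On $G$ we have
$\sum_ac^v_{t_a}=T$, so the actions with $\Delta_a\le\varepsilon$ contribute at most
$\varepsilon T=\sqrt{AT\iota/m}$. By~\eqref{eq:random} and~\eqref{eq:sums}, the
others contribute at most $68\sqrt{AT\iota/m}+52\sqrt{A\iota}$.
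\end{proof}

\end{document}
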